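# LEARNING A NEAR-MAXIMAL LOSS-SCALED MARGIN WITHOUT KNOWING IT: TIGHT LOSS BOUNDS FOR SEPARABLE DATA IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On reranking data separable with loss-scaled margin $\delta$, the perceptron of Singh-Miller and Collins is guaranteed a margin below $\delta/2$. Its bound on total loss is inversely proportional to the smallest loss $s$. We describe an algorithm that reaches margin $(1-\varepsilon)\delta$ without knowing $\delta$, and whose total loss stays bounded as $s\to0$. It is given $\varepsilon$, $s$, a bound $R$ on feature length and a bound $d$ on the dimension, and it solves a convex program at each update.

Let $W=(R/\delta)\sqrt{d/\varepsilon}$. On any separable sequence, the algorithm's ranking errors have total loss $O(W)$. The rounds on which it misses the target margin have total loss $O(W\log(1+1/\varepsilon))$, and its updates have total loss $O(W/\varepsilon)$. The last bound drops to $O(W)$ if $\delta$ is known or the training set is fixed. We also determine the dependence of each bound on $s$. When $d\ge1/\varepsilon$ and $s\delta/R$ is below an absolute constant, we prove matching lower bounds for online learners that give the corresponding margin guarantee, including randomized ones.

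***Index Terms*—** Perceptrons, Reranking, Large margins, Online learning, Lower bounds

## 1. INTRODUCTION

Singh-Miller and Collins [1] train a reranker by requiring each optimal hypothesis $g$ in an n-best list to outscore each non-optimal hypothesis $b$ in proportion to the loss of $b$:

$$\langle\bar\alpha,\Phi(g)-\Phi(b)\rangle\ge\lambda\Delta(b).$$

Suppose that some unit vector meets these constraints with $\delta$ in place of $\lambda$. Suppose also that feature vectors have length at most $R$ and nonzero losses are at least $s$. Their theorem and its proof show that the normalized margin $\gamma$ of the final model and the losses $l_k$ of the updates satisfy

$$\gamma\ge\frac{\lambda\delta}{2\lambda+4R^2/s},\qquad \sum_k l_k\le\frac{2\lambda+4R^2/s}{\delta^2}.\tag{1}$$

The perceptron does not need to know $\delta$, and the lists may arrive in any order. However, the guaranteed margin never reaches $\delta/2$, and the loss bound diverges as $s\to0$.

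In this paper we make three contributions. The first is an algorithm that also works in any order without $\delta$, and reaches margin $(1-\varepsilon)\delta$. With $\varepsilon=1/2$ its total loss in dimension $d$ is $O(\min\{R^2/(s\delta^2),R\sqrt d/\delta\})$. Up to an absolute constant in the loss, this strengthens both parts of (1). The price is a more expensive update.

The second is a variant that saves a factor $1/\varepsilon$ in total loss when $\delta$ is known, or when training consists of passes over a fixed set.

The third is a set of matching online lower bounds, valid for $d\ge1/\varepsilon$ and $s\delta\le2^{-12}R$. They show that for small $s$, converging to a large margin conflicts with ranking well during training. A learner that converges to a fraction $1-\varepsilon$ of an unknown margin can be forced to make ranking errors of total loss $\Omega((R/\delta)\sqrt{d/\varepsilon})$. A learner content with half the margin pays only $O(R\sqrt d/\delta)$.

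For constant $\varepsilon$, the order $\sqrt d$ also follows from recent work on inverse optimization and convex body chasing (Section 6). Our subject is the dependence on $\varepsilon$ and the cost of not knowing $\delta$.

## 2. FEATURES AND LOSSES

In round $t$ the learner chooses $\bar\alpha_t\in\mathbb R^N$. It then sees a finite list of hypotheses with their features and losses. Our notation is as follows.

- A *pair* of a list is $(x,l)=(\Phi(g)-\Phi(b),\Delta(b))$, where $g$ has loss zero and $b$ has positive loss. Features have length at most $R$, so $\|x\|\le2R$. We assume $l\ge s>0$.
- A sequence of lists *has margin* $\delta>0$ if some unit vector $\mathbf U$ satisfies
$$\langle\mathbf U,x\rangle\ge\delta l\quad\text{for all its pairs }(x,l).\tag{2}$$
- A number $d\ge1$ is a *dimension bound* if there are an orthonormal basis $e_1,\dots,e_N$ and numbers $\sigma_1\ge\dots\ge\sigma_N\ge0$ with
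$$\sum_{j\ge n}\langle x,e_j\rangle^2\le\sigma_n^2\ \text{ for all pairs and all }n,\qquad\sum_n\sigma_n^2\le4R^2d.\tag{3}$$
The choice $d=N$ always qualifies. Much smaller values qualify when the features lie close to low-dimensional subspaces.
- A pair is *violated* if $\langle\bar\alpha_t,x\rangle<l$. This is the test of [1] with $\lambda=1$.
- For $0<\omega\le1$, a pair is an *$\omega$-error* if $\langle\bar\alpha_t,x\rangle\le(1-\omega)\delta\|\bar\alpha_t\|\,l$.

We measure a run in two ways. The *update loss* $L$ is the sum over rounds of the largest $l$ among the violated pairs. The *$\omega$-loss* $L_\omega$ is the corresponding sum for $\omega$-errors. A round with no such pair contributes zero.

The loss $l_k$ in (1) is an average over violated pairs, so $L$ charges each update at least as much as [1] does. The quantity $L_\varepsilon$ covers the rounds in which the target margin is missed. The quantity $L_1$ covers ranking errors, and it bounds the total loss of the top-ranked hypotheses.

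For $\varepsilon\in(0,1)$ and $q>0$ we write

$$W=\frac R\delta\sqrt{\frac d\varepsilon},\qquad\kappa=\frac R{s\delta}\sqrt{\frac\varepsilon d},\qquad M(q)=\min\Big\{W,\frac{R^2}{qs\delta^2}\Big\}=W\min\Big\{1,\frac\kappa q\Big\}.\tag{4}$$

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 3. TRAINING: CONCENTRIC ELLIPSOIDS

Figure 1 gives the algorithm. It stores the violated pairs and keeps a vector $v$ that satisfies all of them. The shortest such vector would have the best margin on the stored pairs, but Section 5 shows that it can rank new lists poorly. We therefore let the squared length of $v$ exceed the minimum by a factor $1+\eta$, and use this freedom to move $v$ away from the constraints.

For each scale $\rho$, the program relaxes the constraints by $\rho$ and fits an ellipsoid centered at $v$ inside them. It is penalized when these ellipsoids are small. A new pair that $v$ misses by about $\rho$ raises the optimal value by an amount proportional to $\rho$.

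> **Input:** $R$, $d$, $s$, a parameter $\eta\in(0,1/8]$, and a sequence of lists.
>
> **Definitions:** The scales are $\rho=2^j\eta s$ for $j=0,1,2,\dots$. For a positive definite $N\times N$ matrix $P$, let $\varphi(P)=\operatorname{tr}P-\ln\det P-N\ge0$.
>
> **Algorithm:** Set $S\leftarrow\emptyset$, $v\leftarrow0$, $\bar\alpha\leftarrow0$. Whenever a list has a violated pair:
>
> - Add all its violated pairs to $S$.
> - Set $m\leftarrow\min\{\|u\|^2:\langle u,x\rangle\ge l\text{ for all }(x,l)\in S\}$ and $\beta\leftarrow\sqrt{\eta m/(32R^2d)}$.
> - Choose $v$ and positive definite matrices $P_\rho$ to minimize
> $$\|v\|^2+\beta\sum_\rho\rho\,\varphi(P_\rho)$$
> subject to, for all $(x,l)\in S$ and all scales $\rho$,
> $$\langle v,x\rangle\ge l,\qquad\langle v,x\rangle-l+\rho\ge\sqrt{\beta\rho\,x^\top P_\rho x}.$$
> - Set $\bar\alpha\leftarrow v/(1-\eta)$.
>
> **Output:** The current $\bar\alpha$.

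**Fig. 1.** The training algorithm. It uses neither $\delta$ nor the basis in (3).

For $\rho\ge4R^2\beta$, the choice $P_\rho=I$ is feasible and costs nothing, so only logarithmically many scales need to be represented. The substitution $P_\rho=E_\rho^2$, with $E_\rho$ positive definite, makes the program convex. We assume it is solved exactly.

Take $\eta=\varepsilon/8$, and any sequence with margin $\delta$ and dimension bound $d$. Theorem 1 in the appendix shows that in every round

$$\|\bar\alpha_t\|\le\frac1{(1-\varepsilon)\delta}.\tag{5}$$

Thus every pair that is not violated has normalized margin at least $(1-\varepsilon)\delta$. The theorem also gives

$$L\le\frac{C\,M(\varepsilon)}\varepsilon=C\min\Big\{\frac{R\sqrt d}{\varepsilon^{3/2}\delta},\ \frac{R^2}{\varepsilon^2s\delta^2}\Big\}\tag{6}$$

and, for all $\omega\in[\varepsilon,1]$ at once,

$$L_\omega\le C\,W\ln\Big(1+\frac{\min\{1,\kappa\}}\omega\Big).\tag{7}$$

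Each update adds at least $s$ to $L$, so there are finitely many updates.

In two settings we can do better by starting with $\eta=1/8$ and halving it from time to time. After each halving we keep $S$ and recompute $\beta$, $v$ and $\bar\alpha$.

- *Known margin.* Before each round, halve $\eta$ until (5) holds.
- *Fixed training set, unknown margin.* Make passes over the set in any order. After a pass with no update, stop if $\eta\le\varepsilon/2$, and otherwise halve $\eta$.

In the second setting $\delta$ denotes the maximal margin of the set. Theorem 2 shows that in both settings

$$L\le C\,M(\varepsilon)=C\min\Big\{\frac{R\sqrt d}{\sqrt\varepsilon\,\delta},\ \frac{R^2}{\varepsilon s\delta^2}\Big\}.\tag{8}$$

One can also store a single averaged pair per update, using any weights $\tau$ allowed in [1]. That pair is violated. It is a convex combination of pairs, so it inherits (2), (3) and the bounds on $\|x\|$ and $l$. The same proofs then give (5), (6) and (8), with $L$ replaced by the sum $\sum_kl_k$ of (1).

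## 4. LOWER BOUNDS

In this section $N=d$, and sequences range over all those obeying the bounds $R$ and $s$. A learner may be randomized, may store everything it sees, and may use unlimited computation. We consider two forms of margin guarantee for a learner that is not told the margin.

- It is *$\varepsilon$-safe* if, for every $\delta'>0$, it obeys $\|\bar\alpha_t\|\le1/((1-\varepsilon)\delta')$ on every sequence with margin $\delta'$.
- It is *$\varepsilon$-convergent* if the following holds for every finite separable sequence, with maximal margin $\delta'$ say. When the sequence is followed by endless repetitions of one list made of all its pairs, the probability that $\bar\alpha_t$ is nonzero and has normalized margin at least $(1-\varepsilon)\delta'$ on that list tends to one.

The proof in [1] establishes both properties for the perceptron, with $1-\varepsilon=\lambda/(2\lambda+4R^2/s)$. Figure 1 with $\eta=\varepsilon/8$ has both for any chosen $\varepsilon$.

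Assume $d\ge1/\varepsilon$ and $s\delta\le2^{-12}R$. Theorem 3 in the appendix shows that, up to absolute constants,

- (8) is optimal among online learners that know $\delta$ and obey (5);
- (6) is optimal among $\varepsilon$-safe learners;
- (7) is optimal among $\varepsilon$-convergent learners, for every $\omega\in[\varepsilon,1]$.

The standard lower-bound argument hides one random sign in each coordinate. Our construction uses each coordinate many times. By repeating old data, the adversary forces the learner close to the current maximum-margin solution, and there it tests the learner on a block of random signs. It then lowers the maximal margin slightly, in a direction that makes the whole block slack. The same coordinates are now free to carry new signs.

## 5. DISCUSSION

Table 1 shows the two extreme regimes. The bounds (6)–(8) are also tight between them.

| Quantity | Margin | Small $s$ ($\kappa\ge1$) | Large $d$ ($\kappa\le\varepsilon$) |
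|---|---|---|---|
| Updates, $L$ | known | $W$ | $R^2/(\varepsilon s\delta^2)$ |
| Ranking errors, $L_1$ | unknown | $W$ | $R^2/(s\delta^2)$ |
| Missed margins, $L_\varepsilon$ | unknown | $W\ln(1+1/\varepsilon)$ | $R^2/(\varepsilon s\delta^2)$ |
| Updates, $L$ | unknown | $W/\varepsilon$ | $R^2/(\varepsilon^2s\delta^2)$ |

**Table 1.** Optimal orders of total loss for the learner classes of Section 4, when $d\ge1/\varepsilon$ and $s\delta\le2^{-12}R$.

In the last column the ranking loss does not depend on $\varepsilon$, so a dimension-free analysis suggests that a large margin comes with no extra ranking errors. For small $s$ this is false. Consider the learner that always uses the exact maximum-margin solution for the past data. It is $(1/d)$-convergent, so under the conditions of Theorem 3 its worst-case ranking loss is at least $c\min\{Rd/\delta,R^2/(s\delta^2)\}$. For small $s$ this exceeds the loss of Figure 1 with $\varepsilon=1/2$ by a factor of order $\sqrt d$.

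The factor $1/s$ in (1) cannot be removed without changing the update. Cycle through three lists with difference vectors $(s,\frac12)$, $(s,-1)$ and $(s,1)$, each with loss $s$, where $0<\lambda s\le1/4$. These data have margin 1. After $k\ge1$ updates the perceptron holds $(ks,\pm\frac12)$, and it keeps updating on the last two lists while $ks^2<1/2$. Its total loss is therefore at least $1/(2s)$. On the same data, (6) is a constant for fixed $\varepsilon$.

Our results have some limits. The constants are large, and each update costs far more than a vector addition. The hard sequences use long lists and real-valued losses of widely varying size. We do not claim optimality for $d<1/\varepsilon$, or for learners that can inspect a fixed training set in advance.

## 6. PREVIOUS WORK

The analysis in [1] descends from Novikoff's theorem [2] and from the half-margin guarantee for the perceptron with margin [3]. The loss-scaled margin comes from [4].

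For binary classification, ROMMA [5] and ALMA [6] approach the maximal margin without knowing it, and the standard update bound for such methods is $O(R^2/(\varepsilon^2\delta^2))$. The dimension-free halves of our upper bounds use the norm-growth argument of [5]. Panagiotakopoulos and Tsampouka [7] prove a bound of order $R^2/(\varepsilon\delta^2)$, up to a logarithm, when the target margin is given. They also propose successive runs with a decreasing accuracy parameter, an idea we use for (8). Ho-Nguyen et al. [8] give translation-invariant bounds. They separate violations of the learner's own margin from violations of the optimal one, as we do with $L$ and $L_\omega$. These bounds count rounds and do not use the dimension.

The closest results on total loss come from online inverse linear optimization. Cai et al. [9] obtain regret $O(d)$ uniformly in the horizon. Sakaue [10] obtains the optimal $O(\sqrt d)$ by combining geometrically spaced scales, a device we also use. Gupta et al. [11] reach this rate in deterministic polynomial time, and Zhou [12] does so with quadratic work per round. For nested convex body chasing, the ratio $O(\sqrt{d\log d})$ of [13] has been improved to $O(\sqrt d)$ [14].

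These results apply to our problem when $\delta$ is known. One chases the consistent vectors of length at most $1/\delta$ and divides the chosen vector by $1-\varepsilon$. This gives $L=O(R\sqrt d/(\varepsilon\delta))$, which (8) improves by a factor $\sqrt\varepsilon$. Restarting those methods suitably may recover parts of our upper bounds. We give a direct proof, which controls the length of $\bar\alpha$, covers both regimes in one run and allows the weaker assumption (3). To our knowledge the tight rates in the small-$s$ column of Table 1, and their interpolation with the other column, are new.

The program in Figure 1 borrows from two sources. Progress measured by the volume of an inscribed ellipsoid goes back to Tarasov, Khachiyan and Erlikh [15]. The penalty $\varphi$, together with constraints that couple a mean to a covariance, appears in confidence-weighted learning [16] and Gaussian margin machines [17].

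## 7. CONCLUSION

For separable data, we have raised the margin guarantee of [1] from below $\delta/2$ to $(1-\varepsilon)\delta$, with a total loss that is bounded uniformly in $s$. When $d\ge1/\varepsilon$ and $s\delta\le2^{-12}R$, one algorithm that does not know $\delta$ is simultaneously optimal in update loss, missed-margin loss and ranking loss, among online learners with the same margin guarantee. The optimal rates for $d<1/\varepsilon$ and a cheaper update are left open.

## 8. REFERENCES

[1] N. Singh-Miller and M. Collins, "Conversation-based language modeling using a loss-sensitive perceptron algorithm," MIT CSAIL.

[2] A. Novikoff, "On convergence proofs on perceptrons," in *Symposium on the Mathematical Theory of Automata*, 1962.

[3] W. Krauth and M. Mézard, "Learning algorithms with optimal stability in neural networks," *Journal of Physics A*, vol. 20, 1987.

[4] B. Taskar, C. Guestrin, and D. Koller, "Max-margin Markov networks," in *NIPS*, 2003.

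[5] Y. Li and P. M. Long, "The relaxed online maximum margin algorithm," *Machine Learning*, vol. 46, 2002.

[6] C. Gentile, "A new approximate maximal margin classification algorithm," *Journal of Machine Learning Research*, vol. 2, pp. 213–242, 2001.

[7] C. Panagiotakopoulos and P. Tsampouka, "The perceptron with dynamic margin," arXiv:1105.6041, 2011.

[8] N. Ho-Nguyen, F. Kılınç-Karzan, E. Nguyen, and L. Shen, "Efficient online large-margin classification via dual certificates," arXiv:2509.19670, 2025.

[9] Y. Cai et al., "Efficient online inverse optimization with $O(d)$ regret," arXiv:2609.13440, 2026.

[10] S. Sakaue, "Tight regret bound for online inverse linear optimization via multiscale matrix weights," arXiv:2609.26978, 2026.

[11] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff, "Optimal and efficient online inverse optimization," arXiv:2610.08735, 2026.

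[12] Z. Zhou, "Online inverse linear optimization with optimal regret rates and quadratic overhead per round," arXiv:2612.23967, 2026.

[13] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," arXiv:1811.00999, 2018.

[14] "Chasing nested convex bodies optimally," arXiv:2612.21049, 2026.

[15] S. Tarasov, L. Khachiyan, and I. Erlikh, "The method of inscribed ellipsoids," *Soviet Mathematics Doklady*, vol. 37, 1988.

[16] M. Dredze, K. Crammer, and F. Pereira, "Confidence-weighted linear classification," in *ICML*, 2008.

[17] K. Crammer, M. Mohri, and F. Pereira, "Gaussian margin machines," in *AISTATS*, 2009.

## Appendix

Throughout, $\varepsilon\in(0,1)$, features have length at most $R$, and nonzero losses are at least $s$. We will use the following estimate, in which $0<\omega\le1$ and $q$ runs over powers of two:

$$cW\ln\Big(1+\frac{\min\{1,\kappa\}}\omega\Big)\le\sum_{\omega\le q\le1}M(q)\le CW\ln\Big(1+\frac{\min\{1,\kappa\}}\omega\Big).\tag{9}$$

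If $\kappa\le\omega$, the sum is geometric and has order $W\kappa/\omega$. Otherwise its largest term is at least $W/2$, the terms with $q\le\kappa$ equal $W$, and the remaining terms total at most $2W$. This gives (9) in both cases.

**Theorem 1:** Run Figure 1 with $\eta=\varepsilon/8$ on any sequence with margin $\delta$ and dimension bound $d$. Then (5) holds in every round, (6) holds, and (7) holds for every $\omega\in[\varepsilon,1]$. In particular, repeated passes over a finite training set lead, after finitely many updates, to a model with

$$\Big\langle\frac{\bar\alpha}{\|\bar\alpha\|},\Phi(g)-\Phi(b)\Big\rangle\ge(1-\varepsilon)\,\delta\,\Delta(b)$$

for all optimal $g$ and non-optimal $b$ in every list.

**Proof:** Let $a\ge0$ be the square root of the optimal value of the program, with $a=m=0$ while $S$ is empty. We bound $a$ from above, and then show that every update raises it. Steps 1–3 hold for any fixed $\eta\le1/8$.

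*Step 1: an upper bound on $a$.* Let $u$ be the shortest vector satisfying the stored pairs. For each scale $\rho$, let $P_\rho$ be diagonal in the basis of (3), with entries

$$p_n=\min\Big\{1,\Big(\frac\rho{2\beta\sigma_n^2}\Big)^2\Big\},$$

where $p_n=1$ if $\sigma_n=0$. These entries are nondecreasing in $n$. For $0<y<1$, the first index with $p_n>y$, if there is one, has $\sigma_n^2<\rho/(2\beta\sqrt y)$. Hence every stored pair satisfies

$$x^\top P_\rho x=\int_0^1\sum_{n:\,p_n>y}\langle x,e_n\rangle^2\,dy\le\int_0^1\frac{\rho\,dy}{2\beta\sqrt y}=\frac\rho\beta.$$

So $(u,(P_\rho))$ is feasible.

Write $\ln_+=\max\{0,\ln\}$. Since $p_n\le1$, we have $\varphi(P_\rho)\le2\sum_n\ln_+(2\beta\sigma_n^2/\rho)$. The intervals $(\rho/2,\rho]$ are disjoint, so for any $Y>0$,

$$\sum_\rho\rho\ln_+(Y/\rho)\le2\int_0^\infty\ln_+(Y/y)\,dy=2Y.$$

It follows that

$$\beta\sum_\rho\rho\,\varphi(P_\rho)\le8\beta^2\sum_n\sigma_n^2\le32\beta^2R^2d=\eta m.$$

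The minimum of the program is attained, because only finitely many scales matter and the sublevel sets of $\varphi$ are compact. The vector $\mathbf U/\delta$ satisfies all pairs. We conclude that

$$m\le\|v\|^2\le a^2\le(1+\eta)m,\qquad m\le\delta^{-2},\qquad\delta a\le1+\eta.\tag{10}$$

Since $\sqrt{1+\eta}\,(1-2\eta)\le1-\eta$, this gives

$$\|\bar\alpha\|\le\frac{\sqrt m}{1-2\eta}\le\frac1{(1-2\eta)\delta}.\tag{11}$$

*Step 2: the effect of an update.* Let $v,a,m,\beta$ be the values before an update, and let $a'$ be the value of $a$ after it. Fix any newly stored pair $(x,l)$ and put $D=l-\langle v,x\rangle$. The pair was violated, so $D>\eta l\ge\eta s$. We claim that

$$a'^2-a^2\ge\max\Big\{\frac{D^2}{8R^2},\ \frac{\beta D}9\Big\}.\tag{12}$$

At the first update we take $\beta=0$, and the claim follows from $D=l\le2Ra'$.

For a later update, let $(v,(P_\rho))$ be the old solution. Let $(v',(P'_\rho))$ solve the program with the enlarged set $S$ and the old $\beta$. Its value is at most $a'^2$. Indeed, $\beta$ does not decrease at an update, and raising $\beta$ only tightens the constraints and raises the objective.

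Put $z=(v'-v)/2$. We construct feasible points of the old program centered at $v+z$. This center satisfies the old linear constraints, and

$$\|v+z\|^2=\tfrac12\big(\|v\|^2+\|v'\|^2\big)-\|z\|^2.$$

Fix a scale $\rho$, drop it from the subscripts, and let $\theta=\beta\rho$. By simultaneous diagonalization, write $P'=TT^\top$ and $P=T\Lambda^2T^\top$, with $T$ invertible and $\Lambda$ positive diagonal. Define

$$G=T\Lambda T^\top,\qquad Q_1=T\Big(\frac{I+\Lambda}2\Big)^2T^\top=\frac{P+P'+2G}4,\qquad Q_2=G+\frac{zz^\top}\theta.$$

Both $G$ and $Q_1$ are at most $(P+P')/2$ in the semidefinite order. Moreover,

$$\det G=\sqrt{\det P\det P'},\qquad\det Q_1=\det G\prod_n\frac{(1+\Lambda_{nn})^2}{4\Lambda_{nn}},$$

and every factor in the product is at least one.

We check that $Q_1$ and $Q_2$ are both feasible at the center $v+z$. For an old pair $(\tilde x,\tilde l)$, put $h=\langle v,\tilde x\rangle-\tilde l+\rho$ and $h'=\langle v',\tilde x\rangle-\tilde l+\rho$. Then $\theta\,\tilde x^\top P\tilde x\le h^2$ and $\theta\,\tilde x^\top P'\tilde x\le h'^2$. The Cauchy–Schwarz inequality gives $\theta\,\tilde x^\top G\tilde x\le hh'$. Therefore

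$$\theta\,\tilde x^\top Q_1\tilde x\le\Big(\frac{h+h'}2\Big)^2,\qquad\theta\,\tilde x^\top Q_2\tilde x\le hh'+\Big(\frac{h'-h}2\Big)^2=\Big(\frac{h+h'}2\Big)^2,$$

which are the required constraints.

The trace and determinant comparisons give $\varphi(Q_1)\le\frac12(\varphi(P)+\varphi(P'))$. Using $Q_1$ at every scale, and the optimality of the old solution, we obtain

$$a^2\le\tfrac12(a^2+a'^2)-\|z\|^2.$$

Since $2\langle z,x\rangle\ge D$, we have $\|z\|\ge D/(4R)$. This proves the first bound in (12).

For the second bound, take the scale with $\rho\le D<2\rho$. The new constraint at this scale gives

$$2\langle z,x\rangle=\langle v',x\rangle-l+D\ge\sqrt{\theta\,x^\top P'x}.$$

We keep $Q_1$ at all other scales, and distinguish two cases at this one.

- If some $\Lambda_{nn}\ge2$, then $\det Q_1\ge\frac98\det G$, and we use $Q_1$.
- Otherwise $G\preceq2P'$, and we use $Q_2$. By the Cauchy–Schwarz inequality,
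$$\frac{\det Q_2}{\det G}=1+\frac{z^\top G^{-1}z}\theta\ge1+\frac{\langle z,x\rangle^2}{\theta\,x^\top Gx}\ge\frac98.$$
The extra trace of $Q_2$ adds $\|z\|^2$ to the objective. This is cancelled by the term $-\|z\|^2$ from the center.

In either case $a^2\le\frac12(a^2+a'^2)-\theta\ln\frac98$. Since $2\theta>\beta D$ and $\ln\frac98>\frac19$, the claim (12) follows.

*Step 3: charging the loss to the growth of $a$.* By (10), $m\ge8a^2/9$, so $\beta\ge\sqrt\eta\,a/(6R\sqrt d)$. If $a'\le2a$, the second bound in (12) gives

$$a'-a\ge\frac{a'^2-a^2}{3a}\ge\frac{\sqrt\eta\,D}{162R\sqrt d}.$$

If $a'>2a$, the first bound gives $a'-a>a'/2\ge D/(6R)$, which is stronger. In both cases, (10) and (12) also give $D^2\le18R^2(a'-a)/\delta$.

Now suppose $D\ge ql$ for some $q>0$. Then $D^2\ge q^2sl$, and the two estimates combine to

$$l\le162\cdot\frac{\delta(a'-a)}q\cdot\min\Big\{\frac R\delta\sqrt{\frac d\eta},\ \frac{R^2}{qs\delta^2}\Big\}.\tag{13}$$

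*Step 4: summation.* Set $\eta=\varepsilon/8$. Then (11) gives (5). Every violated pair satisfies (13) with $q=\eta$, and the total growth of $\delta a$ is at most $9/8$. Applying this to the violated pair of largest loss in each round proves (6).

Next let $\omega\ge\varepsilon$. By (11), every $\omega$-error is violated, so it is stored. For a round containing one, put $p=1+\eta-\delta a\in[0,9/8]$, with $a$ taken before the update. An $\omega$-error has $\langle v,x\rangle\le(1-\omega)\delta a\,l$. Hence

$$\frac Dl\ge1-(1-\omega)(1+\eta-p)\ge\frac{7\omega}8+\frac{(1-\omega)p}3\ge\frac{\omega+p}3.$$

Group these rounds by the power of two $q$ for which $q\le\omega+p<2q$. Then $\omega/2<q\le2$. From the first round of a group onward, $\delta a$ can grow by at most $p<2q$, by (10). Applying (13) with $q/3$ in place of $q$, we find that the group contributes at most $CM(q)$ to $L_\omega$.

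At most two of these values of $q$ lie outside $[\omega,1]$. For each of them, $M(q)$ is at most twice a term of the sum in (9). So (9) gives (7).

Finally, there are at most $L/s$ updates. After a pass without an update every pair satisfies $\langle\bar\alpha,x\rangle\ge l$, and (5) gives the stated margin. ∎

**Theorem 2:** Let $d$ be a dimension bound for the data, and use the halving rules of Section 3.

(a) If a margin $\delta$ of the sequence is known, then (5) holds in every round and (8) holds.

(b) On a finite separable training set with at least one pair and unknown maximal margin $\delta$, training stops after finitely many passes. The output has normalized margin at least $(1-\varepsilon)\delta$, and (8) holds.

**Proof:** We first check that a halving occurs only when $\eta>\varepsilon/2$ and $\|\bar\alpha\|\ge1/\delta$. In (a), both facts follow from the failure of (5) together with (11). In (b), the first is part of the rule. The second holds because a vector that satisfies all pairs has length at least $1/\delta$.

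In particular $\eta\ge\varepsilon/8$ throughout. Call the period during which $\eta$ has a given value a stage. A stage with $\eta<1/8$ follows one with parameter $2\eta$, so by (11) it begins with $\delta\sqrt m\ge1-4\eta$. By (10), $\delta a$ stays in $[1-4\eta,1+\eta]$ during that stage. In the first stage $\delta a$ stays in $[0,9/8]$. In every stage it therefore grows by at most $9\eta$.

By (13) with $q=\eta$, the update loss of a stage is at most

$$C\min\Big\{\frac R\delta\sqrt{\frac d\eta},\ \frac{R^2}{\eta s\delta^2}\Big\}.$$

Both expressions grow geometrically as $\eta$ is halved. Summing over the stages proves (8).

In (a), the rule enforces (5). In (b), there are finitely many updates and stages, so training stops. At that point no pair is violated and $\eta\le\varepsilon/2$, so (11) gives the margin. ∎

**Theorem 3:** Let $N=d\ge1/\varepsilon$ and $s\delta\le2^{-12}R$. For each possibly randomized learner below there is a sequence with margin $\delta$, fixed independently of the learner's random choices, on which the stated bound holds.

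(a) If the learner obeys (5) on all sequences with margin $\delta$, then $\mathbb EL\ge cM(\varepsilon)$.

(b) If the learner is $\varepsilon$-safe, then $\mathbb EL\ge cM(\varepsilon)/\varepsilon$.

(c) If the learner is $\varepsilon$-convergent and $\omega\in[\varepsilon,1]$, then $\mathbb EL_\omega\ge cW\ln(1+\min\{1,\kappa\}/\omega)$.

**Proof:** Divide the features by $R$, multiply the losses by $\delta/R$, and multiply the learner's vectors by $\delta$. We may then assume $R=\delta=1$ and $s\le2^{-12}$.

Any finite set of pairs with $\|x\|\le1$ forms a list: take one optimal hypothesis with feature vector $0$, and for each pair a hypothesis with feature vector $-x$ and loss $l$. Let $e_1,\dots,e_d$ be the standard basis. Our sequences depend on finitely many independent uniform signs $\xi_j$. It suffices to bound the loss on average over these signs.

*Step 1: large $\varepsilon$.* Suppose $\varepsilon>2^{-8}$. Put $l=\max\{s,d^{-1/2}\}$ and $n=\lfloor l^{-2}\rfloor$, and present the pairs $(\xi_je_j,l)$ for $j=1,\dots,n$ one at a time. The vector $l\sum_j\xi_je_j$ satisfies them and has length at most one, so the sequence has margin 1.

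Each pair has $\langle\bar\alpha_t,x\rangle\le0$ with probability at least $1/2$. Thus $\mathbb EL$ and $\mathbb EL_\omega$ are at least $nl/2\ge\frac14\min\{1/s,\sqrt d\}$. In this range of $\varepsilon$, that proves all three parts. From now on $\varepsilon\le2^{-8}$.

*Step 2: parameters.* For $q\in[\varepsilon,1]$ define

$$D=\max\{12qs,\sqrt{\varepsilon/d}\},\qquad l=\frac D{12q},\qquad\varepsilon'=\max\{\varepsilon,D\},\qquad n=\Big\lfloor\frac{\varepsilon'}{4D^2}\Big\rfloor.$$

Our assumptions give $\sqrt{\varepsilon/d}\le\varepsilon$ and $12qs\le q/256$. Hence

$$\varepsilon'\le\max\{\varepsilon,q/256\}\le\min\{q,2^{-8}\},\qquad s\le l\le1/12.$$

In particular $\varepsilon'=\varepsilon$ when $q=\varepsilon$.

We have $\varepsilon'/(4D^2)\ge1/(4\varepsilon')\ge1$. We also have $\varepsilon'/(4D^2)\le d/4$. This follows from $D^2\ge\varepsilon/d$ if $\varepsilon'=\varepsilon$, and from $D\ge\varepsilon\ge1/d$ otherwise. So $1\le n\le d-2$. Finally, $1/D\ge M(q)/12$, and therefore

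$$nl\ge\frac{\varepsilon'}{96qD}\ge c\,\frac{\varepsilon'}q\,M(q).\tag{14}$$

*Step 3: part (a).* Take $q=\varepsilon$. For $j=1,\dots,n$, present the pair with loss $l$ and

$$x_j=\frac{l-D}{1-\varepsilon}\,e_1+\tfrac12\xi_je_{j+2}.$$

These vectors have length at most one. The vector $(1-\varepsilon)e_1+2D\sum_j\xi_je_{j+2}$ satisfies all the pairs, and its squared length is at most $(1-\varepsilon)^2+\varepsilon\le1$.

By (5), the average of $\langle\bar\alpha_t,x_j\rangle$ over the two values of $\xi_j$ is at most $l(1-12\varepsilon)/(1-\varepsilon)^2<l$. Each pair is therefore violated with probability at least $1/2$, and (14) proves (a).

*Step 4: blocks.* For (b) and (c) we concatenate blocks. A block has a value $q$, the parameters of Step 2, and a position $p$ with $[p,p+32\varepsilon']\subseteq[\frac12,\frac45]$. The intervals of successive blocks run from left to right and have disjoint interiors. The values of $q$, and hence of $D$, are nonincreasing.

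A block first presents the two *anchors* $(e_1,\frac35)$ and $(e_2,p)$. It then presents $n$ *tests* $(x_j,l)$, one at a time and with fresh signs, where

$$x_j=c_1e_1+c_2e_2+\tfrac12\xi_je_{j+2},\qquad c_2=\frac D{16\varepsilon'},\qquad\tfrac35c_1+pc_2=l-D.$$

Here $0<c_2\le1/16$, $c_1\le5l/3$ and $|c_1|\le1/7$, so $\|x_j\|\le1$. Before each test we insert repetitions of a *review list*, made of all pairs shown so far. Step 5 fixes the number of repetitions.

The unit vector $\mathbf U=\frac35e_1+\frac45e_2$ satisfies every anchor. For every test it gives

$$\langle\mathbf U,x_j\rangle=l-D+c_2\big(\tfrac45-p\big)\ge l+D.$$

So the whole sequence has margin 1.

Just before a test, let $m$ be the least squared length of a vector satisfying all pairs shown so far. To bound $m$, consider

$$y=\tfrac35e_1+pe_2+2D\sum_j\xi_je_{j+2},$$

where the sum runs over the tests already shown in the current block. This vector satisfies all anchors shown so far, and it satisfies those tests with equality. For a test from an earlier block, whose parameters we mark with a circle,

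$$\langle y,x^\circ\rangle\ge l^\circ-D^\circ+c_2^\circ(p-p^\circ)-D\ge l^\circ+D^\circ-D\ge l^\circ.$$

Since $4nD^2\le\varepsilon'$, we obtain $m\le\frac9{25}+p^2+\varepsilon'$.

*Step 5: confining the learner.* We choose the number of reviews so that, with probability at least $1/2$, some positive multiple $v$ of the learner's next vector satisfies

$$v_1\ge\tfrac35,\qquad v_2\ge p,\qquad\|v\|\le\frac{\sqrt m}{1-\varepsilon}.\tag{15}$$

To see that this is possible, imagine that the review list were repeated forever. The resulting sequence has maximal margin $1/\sqrt m\ge1$.

- In (c), convergence gives (15) for $v=\sqrt m\,\bar\alpha_t/((1-\varepsilon)\|\bar\alpha_t\|)$, with probability tending to one.
- In (b), if $\mathbb EL$ is infinite on that sequence, we are done. Otherwise the probability of a violation tends to zero. Together with safety, this gives (15) for $v=\bar\alpha_t$, with probability tending to one.

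In both cases finitely many repetitions suffice. Their number depends on the earlier signs, but not on the learner's random choices or on the next sign. The learner chooses its vector before it sees the test, so that vector has the same distribution as it would if the reviews continued.

Suppose (15) holds. Since $\frac9{25}+p^2\le1$ and $\varepsilon\le\varepsilon'\le2^{-8}$, the bound on $m$ gives $\|v\|^2\le\frac9{25}+p^2+4\varepsilon'$. Both $\frac35$ and $p$ are at least $\frac12$, so $v_1-\frac35$ and $v_2-p$ lie in $[0,4\varepsilon']$. The average of $\langle v,x_j\rangle$ over the next sign is then

$$c_1v_1+c_2v_2\le l-D+4\varepsilon'\Big(\frac{5l}3+c_2\Big)\le l+7\varepsilon'l-\frac{3D}4\le(1-2q)l,$$

where we used $D=12ql$ and $\varepsilon'\le q$. At least one of the two signs gives a value no larger than the average. Consequently, for each test, with probability at least $1/4$ we have both (15) and

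$$\langle v,x_j\rangle\le(1-2q)l.\tag{16}$$

*Step 6: part (b).* Use $q=\varepsilon$ in every block. At least $1/(256\varepsilon)$ blocks fit into $[\frac12,\frac45]$. Here $v=\bar\alpha_t$, so (16) is a violation. By (14), each block contributes at least $cM(\varepsilon)$ to $\mathbb EL$. This proves (b).

*Step 7: part (c).* Put $\omega'=\max\{\omega,256\varepsilon\}\le1$. Let $q$ run through the powers of two in $[\omega',1]$ in decreasing order. For each $q$, fill the interval $[\frac45-\frac q4,\frac45-\frac q8]$ with blocks of that value. Since $\varepsilon'\le q/256$, at least $q/(512\varepsilon')$ blocks fit.

In such a block, (15) gives $\|v\|\ge\langle\mathbf U,v\rangle\ge\frac9{25}+\frac45p\ge1-q$. Since $\omega\le q$, we have $(1-\omega)\|v\|\ge1-2q$. So (16) is an $\omega$-error for $v$, and hence for $\bar\alpha_t$.

By (14), the blocks with value $q$ together contribute at least $cM(q)$ to $\mathbb EL_\omega$. Summing over $q$ with (9) gives

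$$\mathbb EL_\omega\ge cW\ln\Big(1+\frac{\min\{1,\kappa\}}{\omega'}\Big).$$

Finally, $\omega'\le256\omega$. By concavity of the logarithm, replacing $\omega'$ with $\omega$ changes the right side by a factor of at most 256. This proves (c). ∎
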